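\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\noindent{\bf\Large Non-identifiability of the Likelihood Ratio Discrepancy\\
of Many Covariance Matrices When $p\ge n$}

\vspace{20pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Suppose that $k$ independent samples of a common size $n\ge3$ come from $p$-variate normal populations with unknown means and with covariance eigenvalues in $[1,\kappa]$, $\kappa>1$. Guo and Qi~\cite{GQ} calibrated the likelihood ratio test for equal covariance matrices with no restriction on $k$, provided $p<n$. In that range the centered and rescaled statistic estimates a Kullback--Leibler discrepancy $D$ between the populations. We show that no other statistic can do so in a larger range. For every $p\ge n$ we construct two distributions of covariance matrices that give exactly the same law of the data for all $k$, but different limits of $D$. Among discrepancies defined by a continuous function of the eigenvalues, only those given by polynomials of degree less than $n$ remain estimable. When $p/(n\log n)\to\infty$, the minimax error left with infinitely many samples is asymptotic to $p$ times the error of best approximation by such polynomials. When $p\ge7n$ and $\kappa\ge2$, this error for $D$ is $o(p)$ if and only if $n/\sqrt\kappa\to\infty$.

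\section{Introduction}\label{intro}

Many multivariate data sets consist of a large number of groups with few observations in each. The likelihood ratio procedure for comparing their covariance matrices, presented for example in Muirhead~\cite{Mu}, is built from determinants and needs more observations than variables in every group. We ask whether a large number of groups can make up for the failure of this requirement.

Let $x_{i1},\dots,x_{in}$, $1\le i\le k$, be independent samples from $N_p(\mu_i,\Sigma_i)$ with all parameters unknown. Throughout, $n\ge3$ is the common size of the samples and $m=n-1$. The hypothesis of homogeneity is
\[
H_0:\ \Sigma_1=\cdots=\Sigma_k .
\]
Put $A_i=\sum_{j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)'$ and $A=\sum_iA_i$. Bartlett's~\cite{Ba} form $\Lambda^*$ of the likelihood ratio is given by
\begin{equation}\label{lrt}
\frac{-2\log\Lambda^*}{km}=\log\det\frac{A}{km}-\frac1k\sum_{i=1}^k\log\det\frac{A_i}{m}.
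\end{equation}

Box~\cite{Bo} gave a chi-square approximation for fixed $p$ and $k$. Normal limits were obtained by Jiang and Yang~\cite{JY} and Jiang and Qi~\cite{JQ} for growing $p$, and by Dette and D\"ornemann~\cite{DD} when $k$ also grows at a limited rate. Guo and Qi~\cite{GQ} removed all conditions on $k$. They proved that, as the sample sizes grow, $-2\log\Lambda^*$ is asymptotically normal under $H_0$ exactly when $\max(p,k)\to\infty$, and that a linear function of it is approximately chi-square uniformly in $p$ and $k$. Their only condition on the dimension is $p<n$. They regard it as necessary because the $A_i$ are singular otherwise.

That reason applies only to the formula \eqref{lrt}. Its right side is the sample version of
\begin{equation}\label{D}
D=\log\det\bar\Sigma-\frac1k\sum_{i=1}^k\log\det\Sigma_i,\qquad \bar\Sigma=\frac1k\sum_{i=1}^k\Sigma_i ,
\end{equation}
which is twice the average Kullback--Leibler divergence of $N_p(0,\Sigma_i)$ from $N_p(0,\bar\Sigma)$. We call $D$ the likelihood ratio discrepancy. It is defined for every $p$. One might therefore hope to keep it as a criterion when $p\ge n$, by regularizing the determinants and correcting the bias, particularly if $k$ may be arbitrarily large.

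Existing tests for $p\ge n$ change the criterion. Zhang, Hu and Bai~\cite{ZHB} modify the two-sample likelihood ratio, while Schott~\cite{Sc} and Li and Chen~\cite{LC} use the Frobenius distance. Both $D$ and the Frobenius criterion have the form
\begin{equation}\label{Df}
D_f=\frac1k\sum_{i=1}^k\tr f(\Sigma_i)-\tr f(\bar\Sigma),
\end{equation}
with $f(x)=-\log x$ and $f(x)=x^2$, respectively.

The closest results on estimation concern a single sample. Cai, Liang and Zhou~\cite{CLZ} showed that the mean squared error for $\log\det\Sigma$ is at least of order $p/n$. Their bound comes from scalar matrices, for which the error averages out over many samples. Li, Nguyen and Woodruff~\cite{LNW} and Kong and Valiant~\cite{KV} used unbiased estimators of $\tr\Sigma^j$, and Deitmar~\cite{De} estimated $\tr f(\Sigma)$ for analytic $f$. For many groups, the analogous problem is understood for binomial counts, where $m$ trials per group reveal only $m$ moments of the success probabilities; see Tian, Kong and Valiant~\cite{TKV}. There the sample space is finite. Here it is continuous, and for $p<n$ the whole distribution of the $\Sigma_i$ is identified.

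Our aim is to find what can be estimated when $k$ is unlimited. Theorem~\ref{thm1} shows that identification of $D_f$ is lost exactly at $p=n$, unless $f$ is a polynomial of degree less than $n$. Theorem~\ref{thm2} gives the remaining error, with its constant, when $p$ is large compared with $n\log n$. Theorem~\ref{thm3} treats $D$ itself. We know of no earlier lower bound for $D$ that persists as $k\to\infty$.

Section~\ref{main} states the results, Section~\ref{examples} works out examples with three observations per group, and Section~\ref{proofs} contains the proofs.

\section{Main results}\label{main}

For $\kappa>1$, let $\cK$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1,\kappa]$. For a continuous function $f$ on $[1,\kappa]$, define
\begin{equation}\label{risk}
R_k(f)=\inf_{\hat D}\ \sup_{\mu_i\in\mathbb R^p,\ \Sigma_i\in\cK}E|\hat D-D_f|,\qquad R(f)=\lim_{k\to\infty}R_k(f).
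\end{equation}
The infimum is over all estimators, and the limit is taken with $n,p,\kappa$ fixed. Lemma~\ref{dual} shows that the limit exists. It also shows that $2R(f)$ is the supremum of the gaps in $E\tr f(\Sigma)$ between distributions on $\cK$ that generate the same law of the data.

Let
\[
\cE(f)=\min_{\deg g\le n-1}\ \max_{1\le x\le\kappa}|f(x)-g(x)|
\]
be the error of best polynomial approximation, and let
\[
a_j(f)=\frac2\pi\int_0^\pi f\Big(\frac{\kappa+1}2+\frac{\kappa-1}2\cos\theta\Big)\cos j\theta\,d\theta
\]
be the $j$th Chebyshev coefficient of $f$.

\begin{theorem}\label{thm1}
Let $n\ge3$, $\kappa>1$, and let $f$ be continuous on $[1,\kappa]$. Then $R(f)=0$ if and only if $p<n$ or $f$ is a polynomial of degree at most $n-1$. Moreover,
\begin{equation}\label{low1}
R(f)\ge\frac{2}{n+1}\Big\lfloor\frac pn\Big\rfloor\,|a_n(f)|.
\end{equation}
\end{theorem}

Once $p\ge n$, one can replace $f$ by a polynomial and accept a bias of at most $p\,\cE(f)$. In high dimensions no procedure is asymptotically better.

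\begin{theorem}\label{thm2}
Let $p\ge n\ge3$, $\kappa>1$, and let $f$ be continuous on $[1,\kappa]$. Then
\begin{equation}\label{sharp}
\max\Big\{2\Big\lfloor\frac p{2n}\Big\rfloor,\ \Big(1-7\sqrt{\frac{n\log p}{p}}\Big)p\Big\}\,\cE(f)\le R(f)\le p\,\cE(f).
\end{equation}
In particular, $R(f)=(1+o(1))\,p\,\cE(f)$ as $p/(n\log n)\to\infty$, uniformly in $\kappa$ and $f$. Here $n$ may be fixed or may grow.
\end{theorem}

For the likelihood ratio discrepancy write $R_k=R_k(-\log)$, $R=R(-\log)$ and
\[
\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
When $p<n$, let $\mu^*$ be the null mean of $-2\log\Lambda^*$, which is the centering used in \cite{GQ}.

\begin{theorem}\label{thm3}
Let $n\ge3$ and $\kappa>1$.

\noindent(a). If $p<n$, then $(-2\log\Lambda^*-\mu^*)/(km)-D\to0$ in probability as $k\to\infty$ with $n,p,\kappa$ fixed, uniformly over $\Sigma_i\in\cK$.

\noindent(b). If $p\ge n$, then
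\begin{equation}\label{logbounds}
\Big\lfloor\frac pn\Big\rfloor\frac{4\varrho^n}{n(n+1)}\le R\le\frac{2p\varrho^n}{n(1-\varrho)},
\end{equation}
and $R_k\ge R-\kappa^2p/(2k)$ for every $k$. Also $R\to\infty$ as $\kappa\to\infty$ with $n,p$ fixed.

\noindent(c). Along any sequence of $(n,p,\kappa)$ with $p/(n\log n)\to\infty$ and $n/\sqrt\kappa\to\infty$,
\[
R\sim\frac{2p\varrho^n}{n(1-\varrho^2)}.
\]

\noindent(d). Along any sequence with $p\ge7n$ and $\kappa\ge2$, we have $R/p\to0$ if and only if $n/\sqrt\kappa\to\infty$.
\end{theorem}

\noindent{\bf Remark 1.} By parts (a) and (b), the range $p<n$ of \cite{GQ} is exactly the range in which $D$ can be estimated consistently as $k\to\infty$. This does not make $H_0$ untestable for $p\ge n$, since $f(x)=x^2$ is allowed by Theorem~\ref{thm1}. It shows that, within the family \eqref{Df}, the passage to polynomial criteria is forced if the criterion is to be estimable.

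\vspace{8pt}
\noindent{\bf Remark 2.} The bounds also apply to tests of approximate homogeneity. Let $0<d<2R$. By the proof of Lemma~\ref{dual}, there are two priors with the same law of the data under which $D$ converges to constants more than $d$ apart. Hence, for some $d_0$, every test of $D\le d_0$ against $D\ge d_0+d$ has maximal error probabilities whose sum is at least $1-o(1)$ as $k\to\infty$.

\vspace{8pt}
\noindent{\bf Remark 3.} Lower bounds from priors with matching moments go back to Lepski, Nemirovski and Spokoiny~\cite{LNS} and Cai and Low~\cite{CL}. Matching spectral moments appear in \cite{KV}, and Wu and Yang~\cite{WY} use the fact that $\log x$ cannot be approximated well at the scale $\kappa\asymp n^2$. Drawing eigenvalues independently from two distributions with $m$ common moments does not give equal laws for our data. We obtain exact equality by using those distributions to choose pairs of eigenvalues to \emph{delete} from a fixed list (Lemma~\ref{delete}). The boundary case $p=n$ needs a different construction (Lemma~\ref{unitary}).

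\section{Numerical examples}\label{examples}

We take $n=3$. All values below come from closed formulas, and no simulation is involved.

\subsection{Low dimensions}

Start from the list $1,1,2,2,3,3,4,4$. In the first model, delete the two 1's with probability $1/4$ and otherwise the two 3's. In the second, delete the two 2's with probability $3/4$ and otherwise the two 4's. The six remaining numbers are the eigenvalues of $\Sigma_i$, and its eigenvectors are uniformly random. Every quadratic $q$ satisfies
\[
\tfrac14q(1)+\tfrac34q(3)=\tfrac34q(2)+\tfrac14q(4),
\]
so by \eqref{laplace} below the matrices $A_i$ have the same law in both models. Yet the two values of $E\log\det\Sigma_i$ differ by $\frac12\log(32/27)$.

The smallest dimension in which such a pair can exist is $p=3$. For $p=3$ and $\kappa=9$, Lemma~\ref{unitary} gives one with a difference of $1/12$.

\subsection{High dimensions}

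Use the same four eigenvalues and weights in Lemma~\ref{delete}, with $r$ and $M$ chosen as in the proof of Theorem~\ref{thm2}. As $p\to\infty$, the two resulting laws of the spectrum are within total variation $o(1)$ of the mutually singular laws $Q_0$ and $Q_r$ in that lemma. Their spectral distributions therefore tend to $\frac14\delta_1+\frac34\delta_3$ and $\frac34\delta_2+\frac14\delta_4$. Letting $k\to\infty$ and then $p\to\infty$, the two limits of $D/p$ are
\[
\log\tfrac52-\tfrac34\log3\approx0.092\qquad\text{and}\qquad\log\tfrac52-\tfrac54\log2\approx0.050 .
\]
Thus, with condition numbers at most $4$, identically distributed data can come from populations whose discrepancies differ by a factor of more than $1.8$.

\subsection{Concluding remark}

We have located the dimension at which $D$ stops being identified, and found the resulting error asymptotically when $p/(n\log n)\to\infty$. For smaller $p\ge n$ and fixed $\kappa$, the exponential rate $\varrho^n$ is determined but the exact order is not. Our bounds differ by a factor $O(n^2)$ in general, and by at most $2n$ when $p\ge2n$. We do not know whether $p/n\to\infty$ suffices in Theorem~\ref{thm2}, or how far the constant $7$ in Theorem~\ref{thm3}(d) can be lowered.

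\section{Proofs}\label{proofs}

A prime denotes transposition without conjugation. By an orthogonal transformation, the $i$th sample is equivalent to $\bar x_i$ and an independent $m\times p$ matrix $X_i$ with independent $N_p(0,\Sigma_i)$ rows, and $A_i=X_i'X_i$.

An \emph{ensemble} is a probability measure $\pi$ on $\cK$. It generates $X=Z\Sigma^{1/2}$, where $\Sigma$ has law $\pi$ and $Z$ is an independent $m\times p$ standard normal matrix. Two ensembles are \emph{equivalent} if they give $X$ the same law. The characteristic function of $X$ is
\[
Ee^{\ii\tr B'X}=\int\psi_B\,d\pi,\qquad \psi_B(\Sigma)=e^{-\tr(B\Sigma B')/2},\quad B\in\mathbb R^{m\times p}.
\]
Replacing $B$ by $T^{1/2}B$, with $T$ positive semidefinite, gives the Laplace transform of $B\Sigma B'$. So two ensembles are equivalent if and only if $B\Sigma B'$ has the same law under both, for each $B$.

\subsection{Some auxiliary lemmas}

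The first lemma is a standard duality between bias and indistinguishable priors; see Polyanskiy and Wu~\cite{PW} for quantitative results of this kind.

\begin{lemma}\label{dual}
Put $F(\Sigma)=\tr f(\Sigma)$. The limit in \eqref{risk} exists, and
\[
R(f)=\frac12\sup\Big\{\int F\,d\pi_1-\int F\,d\pi_0:\ \pi_0,\pi_1\text{ equivalent}\Big\}.
\]
\end{lemma}

\noindent{\it Proof.} Call the right side $G$. Let $\pi_0,\pi_1$ be equivalent. They have a common mean $\Sigma_0$, since $EX'X=mE\Sigma$. Draw the $\Sigma_i$ independently from either ensemble, and then draw $\mu_i$ from $N_p(0,(\kappa I-\Sigma_i)/n)$. Then $\bar x_i$ is $N_p(0,\kappa I/n)$ and independent of $X_i$. The complete data therefore have the same law under both priors, and any estimator with finite maximal risk has the same mean under both. Hence
\begin{equation}\label{twopoint}
2R_k(f)\ge|E_{\pi_1}D_f-E_{\pi_0}D_f| .
\end{equation}
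Under $\pi_j$ the bounded variable $D_f$ converges almost surely to $\int F\,d\pi_j-F(\Sigma_0)$. Thus $\liminf R_k(f)\ge G$.

Let $d$ be the distance in $C(\cK)$ from $F$ to the span of the $\psi_B$. If $d>0$, the Hahn--Banach and Riesz theorems give a signed measure of total variation one that annihilates every $\psi_B$ and integrates $F$ to $d$. Since $\psi_0=1$, it equals $(\pi_1-\pi_0)/2$ for two equivalent ensembles. So $d\le G$.

Choose a finite sum $\sum_lb_l\psi_{B_l}$ within $G+\varepsilon$ of $F$. Let $\hat\Sigma$ be the point of $\cK$ nearest to $A/(km)$ in Frobenius norm, and set
\[
\hat D=\frac1k\sum_{i=1}^k\sum_lb_l\cos(\tr B_l'X_i)-F(\hat\Sigma).
\]
The first term has variance $O(1/k)$, and its mean is within $G+\varepsilon$ of $k^{-1}\sum_iF(\Sigma_i)$. Also $E\|\hat\Sigma-\bar\Sigma\|^2=O(1/k)$ uniformly, and $F$ is uniformly continuous. Therefore $\limsup R_k(f)\le G+\varepsilon$. \hfill$\blacksquare$

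\begin{lemma}\label{basic}
With $n$ fixed, the following hold.

\noindent(a). $R(f)\le p\,\cE(f)$.

\noindent(b). $R(f)$ is superadditive, and hence nondecreasing, in $p$.

\noindent(c). As a function of $\kappa$, $R=R(-\log)$ is nondecreasing and $R(\kappa\tilde\kappa)\ge R(\kappa)+R(\tilde\kappa)$.
\end{lemma}

\noindent{\it Proof.} We use Lemma~\ref{dual} throughout.

(a). Let $y_1',\dots,y_m'$ be the rows of $X$. For $j\le m$, the statistic $\tr(y_1y_1'\cdots y_jy_j')$ is unbiased for $\tr\Sigma^j$; this is the estimator of \cite{LNW,KV}. Equivalent ensembles therefore agree on $E\tr g(\Sigma)$ whenever $\deg g\le m$. Take $g$ to be the best approximation of $f$.

(b). Take an equivalent pair in each of two dimensions and form block diagonal matrices with independent blocks. The resulting pair is equivalent, and the gaps add.

(c). Monotonicity is clear. Take equivalent pairs $\pi_0,\pi_1$ for $\kappa$ and $\tilde\pi_0,\tilde\pi_1$ for $\tilde\kappa$. Conjugation by an independent Haar orthogonal matrix preserves equivalence and determinants, so we may assume that the $\tilde\pi_j$ are orthogonally invariant. Then $\int\psi_B\,d\tilde\pi_j=\chi(BB')$ for a function $\chi$ that does not depend on $j$.

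Draw $\Sigma$ from $\pi_j$ and $\tilde\Sigma$ from $\tilde\pi_j$ independently. The matrix $\Sigma^{1/2}\tilde\Sigma\Sigma^{1/2}$ has eigenvalues in $[1,\kappa\tilde\kappa]$, and
\[
E\psi_B(\Sigma^{1/2}\tilde\Sigma\Sigma^{1/2})=E\chi(B\Sigma B')
\]
does not depend on $j$. So the two new ensembles are equivalent, and the log-determinants add. \hfill$\blacksquare$

\vspace{8pt}
The next construction uses Dyson's circular orthogonal ensemble~\cite{Dy} conditioned on its determinant. The phase of the determinant cannot be seen on any real hyperplane, but it changes the mean spectrum.

\begin{lemma}\label{unitary}
Let $n\ge3$ and let $W$ be Haar distributed on $SU(n)$. For real $\phi$ put $U_\phi=e^{\ii\phi/n}WW'$, and let $S_\phi$ be its entrywise real part. Then $S_\phi$ is symmetric with eigenvalues in $[-1,1]$, and:

\noindent(a). For each real $m\times n$ matrix $B$, the law of $BS_\phi B'$ does not depend on $\phi$.

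\noindent(b). For each continuous $h$ on $[-1,1]$,
\begin{equation}\label{density}
E\tr h(S_\phi)=\frac1\pi\int_0^\pi h(\cos\theta)\Big(n+\frac{4(-1)^{n-1}}{n+1}\cos\phi\,\cos n\theta\Big)d\theta .
\end{equation}
\end{lemma}

\noindent{\it Proof.} Since $U_\phi$ is symmetric and unitary, $S_\phi=(U_\phi+U_\phi^{-1})/2$. This gives the first assertion.

(a). Choose a real unit vector $v$ with $Bv=0$, and put
\[
V=e^{\ii\phi/(2n)}(I-vv')+e^{-\ii(n-1)\phi/(2n)}vv'\in SU(n).
\]
Then $BV=e^{\ii\phi/(2n)}B$, so $BU_\phi B'=B(VW)(VW)'B'$ has the law of $BU_0B'$. Take real parts.

(b). By the Weierstrass theorem it suffices to treat $h(\cos\theta)=\cos j\theta$, for which $\tr h(S_\phi)=\mathrm{Re}\tr U_\phi^j$. Writing $U=U_0$, we must show for $j\ge1$ that
\begin{equation}\label{traces}
E\tr U^j=\frac{2(-1)^{n-1}}{n+1}\ \text{ if }j=n,\qquad E\tr U^j=0\ \text{ otherwise}.
\end{equation}

The function $V\mapsto E(\tr VUV')^j$ is a polynomial in the entries of $V$ and is constant on $SU(n)$. It is therefore constant on the complexification $SL(n,\mathbb C)$. A real positive definite $T$ can be written as $(\det T)^{1/n}V'V$ with $\det V=1$. Hence
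\[
E(\tr UT)^j/j!=\gamma_j(\det T)^{j/n}
\]
for a constant $\gamma_j$. The left side is a polynomial in $T$, so taking $T=\diag(t,1,\dots,1)$ shows that $\gamma_j=0$ unless $n$ divides $j$.

We now use the multivariate gamma integral \cite[Theorem 2.1.11]{Mu}. For $s>(n-1)/2$ and complex symmetric $Y$ with positive definite real part,
\[
\int_{T>0}e^{-\tr YT}(\det T)^{s-(n+1)/2}dT=\Gamma_n(s)(\det Y)^{-s},\qquad
\Gamma_n(s)=\pi^{n(n-1)/4}\prod_{a=0}^{n-1}\Gamma\Big(s-\frac a2\Big).
\]
Take $Y=I-tU$ with $|t|<1$, expand $e^{t\tr UT}$ and take expectations. The bound $|\tr UT|\le\tr T$ justifies integrating term by term. We obtain
\begin{equation}\label{series}
E\det(I-tU)^{-s}=E\exp\Big(s\sum_{j\ge1}\frac{t^j\tr U^j}j\Big)
=\sum_{l\ge0}\gamma_{ln}t^{ln}\prod_{a=0}^{n-1}\prod_{b=0}^{l-1}\Big(s-\frac a2+b\Big).
\end{equation}
The coefficient of each power of $t$ is a polynomial in $s$, so the coefficients agree for all $s$. At $s=-1$ the coefficient of $t^n$ on the left is $(-1)^n$, because $\det U=1$. This gives $\gamma_n=2^n/(n+1)!$.

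Finally, compare coefficients of $st^j$ in \eqref{series}. On the left we get $E\tr U^j/j$. On the right, terms with $l\ge2$ contribute nothing, since the factors with $(a,b)=(0,0)$ and $(2,1)$ both equal $s$; this uses $n\ge3$. The term $l=1$ contributes
\[
\gamma_n(-1)^{n-1}\frac{(n-1)!}{2^{n-1}}=\frac{2(-1)^{n-1}}{n(n+1)}
\]
to the coefficient of $st^n$. This proves \eqref{traces}. \hfill$\blacksquare$

\begin{lemma}\label{delete}
Let $u_0,\dots,u_n$ be distinct points of $[1,\kappa]$. Let $c_0,\dots,c_n$ be real numbers with $\sum_j|c_j|=2$ and $\sum_jc_jg(u_j)=0$ for all polynomials $g$ of degree at most $m$. Let $r,M_0,\dots,M_n$ be positive integers such that
\begin{equation}\label{capacity}
2\Big(\sum_jM_j-r\Big)\le p,\qquad \eta:=\sum_jP\big(\mathrm{Bin}(r-1,|c_j|)\ge M_j\big)<1 .
\end{equation}
Then
\[
R(f)\ge r\,\frac{1-\eta}{1+r\eta}\,\Big|\sum_jc_jf(u_j)\Big| .
\]
\end{lemma}

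\noindent{\it Proof.} Consider ensembles $\Sigma=O\diag(\sigma_1,\dots,\sigma_p)O'$, where $O$ is Haar orthogonal and independent of the random spectrum. The law of $X$ is then invariant under right multiplication by orthogonal matrices, so it is determined by the law of $XX'$. That matrix is distributed as $\sum_l\sigma_lz_lz_l'$, with independent $z_l\sim N_m(0,I)$. For positive semidefinite $m\times m$ matrices $T$,
\begin{equation}\label{laplace}
Ee^{-\tr(TXX')/2}=E\prod_{l=1}^pq(\sigma_l)^{-1/2},\qquad q(x)=\det(I_m+xT).
\end{equation}
Two random spectra thus give equivalent ensembles if they agree on the right side of \eqref{laplace} for all $T$. Note that $\deg q\le m$, and that deleting two copies of an eigenvalue $u$ multiplies the product by $q(u)$.

Write $c=w^+-w^-$ for the decomposition into positive and negative parts. Both are probability vectors. For $0\le s\le r$, make $s$ draws from $w^+$ and $r-s$ draws from $w^-$, all independent. Let $Q_s$ be the law on $\mathbb Z^{n+1}$ of $M=(M_0,\dots,M_n)$ minus the vector of counts. For $s\ge1$, let $Y_s$ be the count vector of $s-1$ draws from $w^+$ and $r-s$ draws from $w^-$. With $e_j$ the coordinate vectors,
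\[
Q_s-Q_{s-1}=E\sum_jc_j\delta_{M-Y_s-e_j}.
\]

The laws $Q_s$ may charge vectors with negative entries, so we truncate. Let $G_s$ be the event that every entry of $M-Y_s$ is at least one. Then $P(G_s)\ge1-\eta$. Define the signed measure
\[
\nu=\sum_{s=1}^rE\Big[\mathbf 1_{G_s}\sum_jc_j\delta_{M-Y_s-e_j}\Big].
\]
It has total mass zero. Without the indicators the sum would telescope to $Q_r-Q_0$, so its total variation satisfies
\begin{equation}\label{tv}
\|\nu-(Q_r-Q_0)\|\le2r\eta,\qquad\|\nu\|\le2+2r\eta .
\end{equation}

Each $N$ in the support of $\nu$ has nonnegative entries with sum $\sum_jM_j-r$. Identify $N$ with the spectrum consisting of $2N_j$ copies of each $u_j$ and $p_0=p-2(\sum_jM_j-r)$ further copies of $1$. At $N=M-Y_s-e_j$, the product in \eqref{laplace} equals
\[
q(u_j)\cdot q(1)^{-p_0/2}\prod_{l=0}^nq(u_l)^{-(M-Y_s)_l}.
\]
Only the first factor depends on $j$, and $\sum_jc_jq(u_j)=0$. Hence $\nu$ annihilates this product for every $T$. In the same way,
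\[
\int\tr f(\Sigma)\,d\nu=-2\sum_{s=1}^rP(G_s)\sum_jc_jf(u_j).
\]
We may assume this is nonzero. Then $\nu=\frac12\|\nu\|(\pi_1-\pi_0)$ for two equivalent ensembles. Lemma~\ref{dual} gives $R(f)\ge|\int\tr f(\Sigma)\,d\nu|/\|\nu\|$, and \eqref{tv} completes the proof. \hfill$\blacksquare$

\vspace{8pt}
To verify \eqref{capacity} we use the following choice. For $L>0$ and $j$ in a set $J$ of indices, put
\begin{equation}\label{choice}
M_j=\Big\lceil r|c_j|+\sqrt{2r|c_j|L}+L\Big\rceil .
\end{equation}
By Bernstein's inequality, each such index contributes at most $e^{-L}$ to $\eta$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{budget}
\sum_{j\in J}M_j\le2r+2\sqrt{rL|J|}+|J|(L+1).
\end{equation}

\begin{lemma}\label{logapprox}
For $j\ge1$ we have $a_j(-\log)=2(-\varrho)^j/j$. Moreover,
\[
\cE(\log)\le\frac{2\varrho^n}{n(1-\varrho)},\qquad
\Big|\frac{n(1-\varrho^2)}{2\varrho^n}\,\cE(\log)-1\Big|\le\frac{\sqrt\kappa+1}{n}.
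\]
\end{lemma}

\noindent{\it Proof.} If $x=\frac{\kappa+1}2+\frac{\kappa-1}2\cos\theta$, then $x=|1+\varrho e^{\ii\theta}|^2/(1-\varrho)^2$. Thus
\[
-\log x=2\log(1-\varrho)+2\sum_{j\ge1}\frac{(-\varrho)^j}{j}\cos j\theta .
\]
This gives the coefficients, and truncating the series gives the first bound.

By Chebyshev's formula (see \cite{Ac}), for $b>1$ the best approximation of $1/(b+y)$ on $[-1,1]$ by polynomials of degree at most $m$ has error $(b-\sqrt{b^2-1})^m/(b^2-1)$. With $b=(\varrho+\varrho^{-1})/2$, this says that the error for $\sum_{j\ge n}(-\varrho)^j\cos j\theta$ is $\varrho^n/(1-\varrho^2)$. Therefore
\[
\Big|\cE(\log)-\frac{2\varrho^n}{n(1-\varrho^2)}\Big|\le2\sum_{j>n}\varrho^j\Big(\frac1n-\frac1j\Big)\le\frac{2\varrho^{n+1}}{n^2(1-\varrho)^2}.
\]
The second bound follows because $2/(1-\varrho)=\sqrt\kappa+1$. \hfill$\blacksquare$

\subsection{Proofs of the main results}

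\noindent{\bf Proof of Theorem~\ref{thm1}.} If $p<n$, some $m\times p$ matrix $B$ has rank $p$, and $B\Sigma B'$ determines $\Sigma$. Equivalent ensembles are then equal, so $R(f)=0$. If $f$ is a polynomial of degree at most $n-1$, then $R(f)=0$ by Lemma~\ref{basic}(a).

Let $p=n$ and $[x-u,x+u]\subset[1,\kappa]$. By Lemma~\ref{unitary}(a), the laws of $xI+uS_\phi$ at $\phi=0$ and $\phi=\pi$ are equivalent ensembles. Lemma~\ref{dual} and \eqref{density} give
\begin{equation}\label{sub}
R(f)\ge\frac{4}{\pi(n+1)}\Big|\int_0^\pi f(x+u\cos\theta)\cos n\theta\,d\theta\Big| .
\end{equation}
Taking the whole interval and applying Lemma~\ref{basic}(b) proves \eqref{low1}.

Now suppose $p\ge n$ and $R(f)=0$. By monotonicity in $p$, all the integrals in \eqref{sub} vanish. The same holds on $[1+\varepsilon,\kappa-\varepsilon]$ for the convolution $f_\varepsilon$ of $f$ with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. As $u\to0$, Taylor's formula gives
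\[
\int_0^\pi f_\varepsilon(x+u\cos\theta)\cos n\theta\,d\theta=\frac{\pi u^n}{2^nn!}f_\varepsilon^{(n)}(x)+o(u^n).
\]
So $f_\varepsilon$ is a polynomial of degree at most $n-1$. Letting $\varepsilon\to0$, so is $f$. \hfill$\blacksquare$

\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{thm2}.} The upper bound is Lemma~\ref{basic}(a). For the lower bound assume $\cE(f)>0$. By the alternation theorem \cite{Ac}, there are points $u_0<\dots<u_n$ at which the error of the best approximation takes the values $\pm\cE(f)$ alternately. Let $c_j$ be proportional to $\prod_{l\ne j}(u_j-u_l)^{-1}$, with $\sum_j|c_j|=2$. These divided difference weights alternate in sign and annihilate polynomials of degree at most $m$. Hence $|\sum_jc_jf(u_j)|=2\cE(f)$, and Lemma~\ref{delete} gives
\begin{equation}\label{master}
R(f)\ge2r\,\frac{1-\eta}{1+r\eta}\,\cE(f)
\end{equation}
whenever \eqref{capacity} holds.

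If $p\ge2n$, take $r=\lfloor p/(2n)\rfloor$ and all $M_j=r$. Then $\eta=0$ and $2(\sum_jM_j-r)=2nr\le p$. This gives the first lower bound, which is trivial for $p<2n$.

For the second, put $\varepsilon=\sqrt{n\log p/p}$. We may assume $\varepsilon\le1/7$, so $p\ge147$. Take $r=\lfloor(1-6\varepsilon)p/2\rfloor$ and use \eqref{choice} for all $j$, with $L=2\log p$. Since $n+1\le4n/3$ and $L+1\le3\log p$, \eqref{budget} gives
\[
2\Big(\sum_jM_j-r\Big)\le\Big(1-6\varepsilon+\frac{8}{\sqrt3}\varepsilon+8\varepsilon^2\Big)p\le p .
\]
Also $\eta\le(n+1)/p^2$, so $(r+1)\eta\le n/p\le\varepsilon^2$. Finally $2r\ge(1-6\varepsilon)p-2\ge(1-6\varepsilon-\varepsilon^2)p$. The factor multiplying $\cE(f)$ in \eqref{master} is therefore at least
\[
2r\big(1-(r+1)\eta\big)\ge(1-6\varepsilon-2\varepsilon^2)p\ge(1-7\varepsilon)p .
\]
This proves \eqref{sharp}. The last assertion follows because $p/(n\log n)\to\infty$ implies $\varepsilon\to0$. \hfill$\blacksquare$

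\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{thm3}.} (a). The variables $\zeta_i=\log\det(A_i/m)-\log\det\Sigma_i$ are independent. Their common law does not depend on the parameters and has finite variance. Under $H_0$ with identity covariance, Bartlett's decomposition gives
\[
E\log\det\frac{A}{km}=\sum_{j=1}^pE\log\frac{\chi^2_{km+1-j}}{km}\to0 .
\]
Hence $\mu^*/(km)\to-E\zeta_1$. By \eqref{lrt}, the difference in (a) equals
\[
\log\det\frac A{km}-\log\det\bar\Sigma-\frac1k\sum_{i=1}^k(\zeta_i-E\zeta_i)+o(1).
\]
Since $\bar\Sigma\in\cK$ and $E\|A/(km)-\bar\Sigma\|^2=O(1/k)$ uniformly, this tends to zero in probability uniformly.

\vspace{4pt}
(b). The bounds \eqref{logbounds} follow from \eqref{low1} and Lemmas~\ref{basic}(a) and~\ref{logapprox}. In particular $R>0$ at $\kappa=2$, so Lemma~\ref{basic}(c) shows that $R\to\infty$ as $\kappa\to\infty$.

For finite $k$, draw the $\Sigma_i$ from an ensemble with mean $\Sigma_0$, and put $Y=\Sigma_0^{-1/2}\bar\Sigma\Sigma_0^{-1/2}$. This is an average of $k$ independent matrices with mean $I$ and eigenvalues in $[1/\kappa,\kappa]$, so $E\tr(Y-I)^2\le\kappa p/k$. For $x\ge1/\kappa$ we have $x-1-\kappa(x-1)^2\le\log x\le x-1$. Thus
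\[
-\kappa^2p/k\le E\log\det\bar\Sigma-\log\det\Sigma_0\le0 .
\]
Equivalent ensembles share $\Sigma_0$. So \eqref{twopoint} and Lemma~\ref{dual} give $2R_k\ge2R-\kappa^2p/k$.

\vspace{4pt}
(c). Combine Theorem~\ref{thm2} and Lemma~\ref{logapprox}.

\vspace{4pt}
(d). By \eqref{logbounds}, $R/p\le(\sqrt\kappa+1)/n$, which proves sufficiency. For necessity, pass to a subsequence along which $n/\sqrt\kappa$ is bounded and $n$ is either constant or tends to infinity. If $n$ is constant, \eqref{logbounds} and $\kappa\ge2$ keep $R/p$ away from zero. Otherwise $\kappa\ge2+am^2$ eventually, for some fixed $a>0$. By Lemma~\ref{basic}(b) and (c), it suffices to show that $\liminf R/n>0$ when $p=7n$ and $\kappa=2+am^2$.

Set $u_n=1$ and
\[
u_j=2+am^2\sin^2\frac{j\pi}{2m}\ge2+aj^2,\qquad0\le j\le m .
\]
Let $\beta_j=(-1)^j$, halved at $j=0$ and $j=m$. Put $c_j^*=\beta_j/(u_j-1)$ for $j\le m$, and $c_n^*=-\sum_{j\le m}c_j^*$. For $j\le m$, the point $u_j$ is an affine function of $\cos(j\pi/m)$. Also $\sum_{j=0}^m\beta_j\cos(lj\pi/m)=0$ for $0\le l<m$. Hence, for $\deg g\le m$,
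\[
\sum_{j=0}^nc_j^*g(u_j)=\sum_{j=0}^m\beta_j\frac{g(u_j)-g(1)}{u_j-1}=0 .
\]

Next use $(\log u)/(u-1)=\int_0^\infty\{(1+t)(u+t)\}^{-1}dt$. By dominated convergence, with $b=a\pi^2/4$,
\[
\sum_{j=0}^nc_j^*\log u_j\to\frac12\int_0^\infty\frac1{1+t}\sum_{j\in\mathbb Z}\frac{(-1)^j}{2+t+bj^2}\,dt .
\]
This limit is positive, because $\sum_{j\in\mathbb Z}(-1)^j/(v^2+j^2)=\pi/(v\sinh\pi v)$ for $v>0$. Since $c_0^*=1/2$ and $\sum_jc_j^*=0$, the sum $S=\sum_j|c_j^*|$ is at least $1$, and it is bounded in terms of $a$. So the weights $c_j=2c_j^*/S$ are admissible in Lemma~\ref{delete} and satisfy
\[
\liminf\sum_jc_j\log u_j>0,\qquad|c_j|\le\frac2{aj^2}\quad(1\le j\le m).
\]

Take $r=\lfloor n/4\rfloor$ and $J=\{n\}\cup\{j:0\le j\le n^{0.9}\}$. On $J$ use \eqref{choice} with $L=3\log n$, and elsewhere put $M_j=3$. Each index outside $J$ contributes at most $(r|c_j|)^3=O(n^{-2.4})$ to $\eta$. Thus $\eta=O(n^{-1.4})$ and $r\eta\to0$. By \eqref{budget},
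\[
2\Big(\sum_jM_j-r\Big)\le2r+6n+o(n)\le7n
\]
for large $n$. Lemma~\ref{delete} now gives $\liminf R/n>0$. \hfill$\blacksquare$

\end{document}
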